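\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pgfplots,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ML}{\hat M_{\mathrm{ML}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\ }

\title{Error Counts in Planted Matching and Gaussian Database Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian planted matching, the exponent of the number of misaligned users
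follows a boundary with elliptic, parabolic, linear and vertical pieces. The
vertical piece skips every error count between a constant and $\sqrt n$. We ask
whether the skipped counts occur, and whether the four pieces come from one
formula that also holds for other weights. Both answers are yes. For arbitrary
weight distributions and any number of unmatched users on one side, we express
the number of errors through the norm of a Hankel operator. The formula is
non-asymptotic, is attained by maximum likelihood, and is a lower bound for every
estimator, up to polylogarithmic factors and a small tolerance in the norm.
For Gaussian weights it resolves the vertical piece: at signal strength
$2\log n-\lambda/\log n$ with $\lambda>8\pi^2$, there are
$n^{1/2-\pi\sqrt{2/\lambda}+o(1)}$ errors. Gaussian databases with $d$ equally
correlated features follow this law when $d=\omega(\log^3n)$, but not when
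$d=o(\log^3n)$. For general weights we also characterize when the error exponent
jumps at the exact alignment threshold, and find the height of the jump.
\end{abstract}

\section{Introduction}

In an alignment problem, two collections of records describe the same users and
the correspondence between them is hidden. In database alignment the records are
correlated feature vectors \cite{CMK,DCK19}. In planted matching each candidate
pair carries an independent weight, whose law depends on whether the pair is
true \cite{Chertkov}. When the correspondence cannot be recovered exactly, the
basic quantity is the number of users that must be misaligned.

Dai, Cullina and Kiyavash \cite{DCK23}, extending \cite{DCK20}, studied this number
for the Gaussian versions of both problems. They found an achievable error
exponent as a function of the signal strength $\zeta$. It is the same for planted
matching and for databases with $\omega(\log n)$ weak features, and they proved a
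converse for planted matching. With $n$ users on each side, the exponent descends
along an ellipse from $1$ to $1/2$, and then drops vertically to $0$ at
$\zeta=2\log n$. Unmatched users add a parabolic and a linear piece. Kunisky and
Niles-Weed \cite{KNW} analyzed maximum likelihood in lower dimensions, and Wee,
Yang, Fan and Mao \cite{WYFM} proved that the transition at $\zeta=\log n$ is
all-or-nothing in high dimension.

Work on other weights has focused on whether the error is $o(n)$. Following
\cite{MMX,SSZ}, Ding, Wu, Xu and Yang \cite{DWXY} showed that in sparse and
rescaled dense models the threshold is $\sqrt n\,B=1$, where $B$ is the
Bhattacharyya coefficient. They also observed that this criterion fails for
Gaussian weights. Hou and Liu \cite{HL} gave a criterion in terms of the
Kullback--Leibler divergence, under a regularity assumption on R\'enyi
divergences. Neither criterion determines a sublinear number of errors.

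We start from the gap in the diagram of \cite{DCK23}. Is there a signal strength
at which the best estimator makes $n^{1/4}$ errors? If so, do databases and
planted matching still agree there? More generally, is there one formula, valid
for all weights, of which the ellipse and the vertical segment are two parts?
We give such a formula and use it to answer the first two questions. For planted
matching it also settles two questions left open in \cite{DCK23}: the number of
errors at $\zeta=2\log n+c\log\log n$, and the condition for a discontinuity at
the threshold.

Our proofs count cycles whose partial sums stay in a strip. This device comes
from Ding \cite{Ding}, Mathieu and Wilson \cite{MW}, and Ding, Sun and Wilson
\cite{DSW}. The last of these papers uses the principal eigenvalue of a killed
walk to find a $\pi^2$ correction, of the type in \cite{BD}, for minimum
mean-weight cycles. The device was applied to exponential planted matching in
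\cite{DWXY}. What we add is the operator that plays this role for arbitrary
weights, and matching bounds that assume no regularity of the weights.

\section{Model}

\subsection{Notation}

The \emph{rows} are $1,\dots,n$ and the \emph{columns} are $1,\dots,n+s$, where
$n\ge3$ and $s\ge0$. Put $N=n+s$ and $\Lambda=\log N$. The true matching $M$ is a
uniformly random injection from rows to columns. An estimator $\hat M$ may return
any map from rows to columns, and $\err(\hat M)$ is the number of rows on which it
differs from $M$. The letters $c,C$ denote positive absolute constants that may
change between occurrences. The standard normal density is $\phi$.

\subsection{Planted Matching with General Weights}

Let $P\ll Q$ be probability measures, which may depend on $n$ in any way. Given
$M$, the edges $(u,v)$ have independent weights, with law $P$ if $v=M(u)$ (a
\emph{true} edge) and law $Q$ otherwise (a \emph{false} edge). The \emph{score}
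$L_{u,v}$ is the value of $L=\log(dP/dQ)$ at the weight of $(u,v)$. In the Gaussian
case $P=\mathcal N(\mu,1)$, $Q=\mathcal N(0,1)$, and $\zeta=\mu^2/2$.

\step{Problem setting:} The weights and the laws $P,Q$ are given, and $M$ is to
be estimated.

\subsection{Correlated Gaussian Databases}

Here $s=0$. Row $u$ has features $(A_{u,i})_i$ and column $v$ has features
$(B_{v,i})_i$. We use the canonical form of \cite{DCK23}: given $M$, the pairs
$(A_{u,i},B_{M(u),i})$ are independent standard bivariate normals with known
correlations $\rho_i$. The signal strength is the mutual information
$\zeta=-\frac12\sum_i\log(1-\rho_i^2)$. We set $\rho_{\max}=\max_i|\rho_i|$,
$\mu^2=\sum_i\rho_i^2$, and
\[
L_{u,v}=\sum_i\frac{\rho_i}{1-\rho_i^2}A_{u,i}B_{v,i}-\frac{\mu^2}2 .
\]

\subsection{Algorithm}

In both models the posterior probability of a matching $M'$ is proportional to
$\exp\sum_uL_{u,M'(u)}$. The maximum likelihood estimator $\ML$ is any maximizer,
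and is found by solving a linear assignment problem.

\section{Results}

Define a measure on $\R$ by $\kappa(dx)=\sqrt n\,e^{x/2}\,Q(L\in dx)$. Its total
mass is $\sqrt n\,B$, where $B=\int\sqrt{dP\,dQ}$. Functions on $[0,\infty)$ are
always extended by zero to the negative half-line.

\begin{definition}
For $\theta\in\R$, let $K_\theta$ be the Hankel operator on $L^2[0,\infty)$ given by
\[
K_\theta f(t)=\int f(x-\theta-t)\,\kappa(dx).
\]
Put $r(\theta)=\|K_\theta\|$ and $m(\theta)=\sqrt n\,e^{\theta/2}r(\theta)$. With
$\bar Q(x)=Q(L\ge x)$, the \emph{cycle term} and the \emph{swap term} are
\[
\cC(y)=\sup\{m(\theta):r(\theta)\ge y\},\qquad
\cS=n\,\E_P\big[\min\{1,s\bar Q(L)\}\big].
\]
We set $\cC(y)=0$ if no $\theta$ qualifies.
\end{definition}

Informally, our main result is that the number of errors is $\cC(1)+\cS$.

\subsection{Achievability}

\begin{theorem}[Errors of maximum likelihood]\label{thm:upper}
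For all $n,s,P,Q$ and all $\delta\in(0,1/2]$,
\[
\E[\err(\ML)]\le C\,\delta^{-2}\Lambda^3\,\big(1+\cC(1-\delta)+\cS\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\subsection{Converse results}

\begin{theorem}[Errors of any estimator]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all
$n,s,P,Q$ and all $\delta\in(0,1/2]$. If
\[
t=c\,(\delta/\Lambda)^{16}\,\big(\cC(1+\delta)+\cS\big)
\]
is at least $1$, then every estimator satisfies
$\Pr[\err(\hat M)\le t]\le2N^{-2t}$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. We have not optimized the powers.
For fixed $P$ and $Q$ the norm $r$ is proportional to $\sqrt n$, so the tolerance
$\delta$ amounts to a relative change of order $\delta$ in $n$. Taking $\delta$ to
be any negative power of $\Lambda$ costs only polylogarithmic factors.

\subsection{Gaussian weights and Gaussian databases}

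Let $e^{-\psi(h)}$ be the norm of the operator on $L^2[0,\infty)$ with kernel
$\phi(a+b+h)$. By Lemma \ref{lem:psi}, $\psi$ is an increasing bijection from $\R$
to $(0,\infty)$.

\begin{theorem}[Gaussian planted matching]\label{thm:gauss}
Let $n$ be large and $\log n\le\zeta<2\log n$. Put $D=2\log n-\zeta$ and
\[
F=\sqrt n\,\exp\Big(\frac\mu2\,\psi^{-1}(D/4)\Big).
\]
Then $\E[\err(\ML)]\le\Lambda^C(1+F+\cS)$, and every estimator satisfies
$1+\err(\hat M)\ge\Lambda^{-C}(1+F+\cS)$ with probability at least $1-2N^{-2}$.
As $n\to\infty$, $F$ behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Regime & $\log(F/\sqrt n)$ & Part of the boundary\\ \hline\hline
$D\to\infty$ & $(1+o(1))\sqrt{D\zeta}/2$ & ellipse\\
$D$ fixed & $\psi^{-1}(D/4)\sqrt{\log n}+o(1)$ & top of the vertical segment\\
$D\to0$ & $-(1+o(1))\,\pi\sqrt{2\log n/D}$ & vertical segment\\ \hline
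\end{tabular}
\end{center}
\end{theorem}

In particular, let $s=0$ and $\zeta=2\log n-b\log\log n$ with $b>0$ fixed. Then
maximum likelihood makes
$\sqrt n\exp\big((1+o(1))\sqrt{(b/2)\log n\log\log n}\,\big)$ errors with high
probability. The skipped error counts occur on a much finer scale.

\begin{corollary}[Inside the vertical segment]\label{cor:profile}
Fix $\lambda>0$ and $\alpha\in[0,1/2]$. Let $\zeta=2\log n-\lambda/\log n$ and
$s=\lfloor n^\alpha\rfloor$, where $s=0$ is also allowed if $\alpha=0$. Then
\[
\frac{\log(1+\err(\ML))}{\log n}\ \longrightarrow\
\max\Big\{\alpha,\ \frac12-\pi\sqrt{\frac2\lambda}\Big\}
\qquad\text{in probability.}
\]
No estimator achieves a smaller exponent with probability bounded away from zero.
\end{corollary}

Thus $n^{1/4+o(1)}$ errors occur at $\zeta=2\log n-32\pi^2/\log n$; see
Fig.~\ref{fig:profile}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
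\begin{axis}[xmin=0,xmax=20,ymin=0,ymax=0.55,grid=major,
  width=0.8\textwidth,height=0.33\textwidth,
  xlabel={$\lambda/(8\pi^2)$},ylabel={error exponent}]
\addplot[blue,very thick] coordinates {(0,0) (1,0)};
\addplot[blue,very thick,domain=1:20,samples=150]{0.5-0.5/sqrt(x)};
\addplot[dashed] coordinates {(0,0.5) (20,0.5)};
\end{axis}
\end{tikzpicture}
\caption{The vertical segment for $s=0$, on the scale
$\zeta=2\log n-\lambda/\log n$. The ellipse begins at the dashed line.}
\label{fig:profile}
\end{figure}

\begin{theorem}[Gaussian databases]\label{thm:database}
Fix $\lambda>0$ and consider databases with $\zeta=2\log n-\lambda/\log n$.
\begin{enumerate}
\item[(a)] If $\rho_{\max}=o(1/\log n)$, the conclusions of Corollary
\ref{cor:profile} hold with $\alpha=0$. For $d$ features of equal correlation,
this condition is $d=\omega(\log^3n)$.
\item[(b)] For $d=o(\log^3n)$ features of equal correlation,
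$\E[\err(\ML)]=o(\log n)$.
\end{enumerate}
\end{theorem}

These results are proved in Appendices \ref{app:gauss} and \ref{app:database}.

\subsection{Discontinuity at the threshold}

General weights have no canonical signal parameter, so we cross the threshold by
changing the number of users. Let $(P_n,Q_n)$ have Bhattacharyya coefficients
$B_n=n^{-1/2+o(1)}$. Let $\mathcal E_n(\varepsilon)$ be the least expected number
of errors for these laws with $\lceil n^{1+\varepsilon}\rceil$ rows and $s=0$. The
usual union bound over cycles gives $\mathcal E_n(\varepsilon)\to0$ for
$\varepsilon<0$. Let $R_n$ be the law of $L$ under $\sqrt{dP_n\,dQ_n}/B_n$, and put
\[
\theta_n(\varepsilon)=\sup\{\theta:R_n[\theta,\infty)\ge n^{-\varepsilon}\},
\qquad
\tau=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}
\frac{\theta_n(\varepsilon)}{\log n}.
\]

\begin{corollary}[Height of the jump]\label{cor:jump}
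We have $\tau\in[-1,1]$ and
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}
\frac{\log(1+\mathcal E_n(\varepsilon))}{\log n}=\frac{1+\tau}2 .
\]
So the error exponent is continuous at the threshold if and only if $\tau=-1$.
\end{corollary}

The proof is in Appendix \ref{app:gauss}. Gaussian weights have
$R_n=\mathcal N(0,\mu^2)$ and $\tau=0$, which explains the height $1/2$. The pair
$\mathrm{Bern}(1)$, $\mathrm{Bern}(1/n)$ has $\tau=1$. The pair
$\mathrm{Bern}(1-1/n)$, $\mathrm{Bern}(n^{-3})$ has $\tau=-1$.

\subsection{Interpretation and intuition behind results}

This subsection is informal and is not used in the proofs.

\subsubsection{Origin of the Hankel operator}

A misaligned cycle alternates between true and false edges. Consider a piece of it
that starts and ends with a true edge, and whose true scores exceed its false
scores by $\theta$ in total. The expected number of such pieces carries the factor
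$\sqrt n\,e^{\theta/2}$, whatever their length. So to misalign about
$\sqrt n\,e^{\theta/2}$ users, we must mostly avoid pieces with a smaller total.
The number of cycles that avoid them grows by a factor $r(\theta)$ per edge. The
union bound ignores the restriction and uses the larger factor $\sqrt n\,B$.

\subsubsection{Transition from the ellipse to the vertical segment}

For Gaussian weights, $\kappa$ is a multiple of $\mathcal N(0,\mu^2)$. If
$\theta\gg\mu$, the restriction is essentially a lower bound on each single score,
and the Gaussian tail gives the ellipse. If $\theta\ll-\mu$, it confines a random
walk to a strip of width $|\theta|$, at a cost of $\pi^2\mu^2/(2\theta^2)$ per
edge. For $|\theta|$ of order $\log n$ this cost has order $1/\log n$. The whole
range of widths is therefore crossed within a change of order $1/\log n$ in
$\zeta$.

\subsubsection{Unmatched users and feature dimension}

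Up to a constant, $\cS$ counts the rows that prefer some unmatched column to their
own. For Gaussian weights it gives the parabolic and linear pieces. The two terms
simply add, so long paths through unmatched columns create no further regime.

In a database with $d\gg\log n$ features, dependence between adjacent scores
shifts the threshold for long cycles by order $\log^2n/d$. This matches the width
$1/\log n$ of the vertical segment when $d$ has order $\log^3n$.

\section{Open questions and future work}

Our bounds lose powers of $\log N$. They do not give leading constants, and they
do not separate exact alignment from a polylogarithmic number of errors. For
databases with $\log n\ll d=O(\log^3n)$, we expect a translate of the curve in
Fig.~\ref{fig:profile}, but we have not proved this. We also do not know the
analogue of $\cC$ for databases with general feature distributions.

\appendix

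\section{Chains and walks}\label{app:setup}

By symmetry we condition on $M(u)=u$, except when discussing the posterior. Put
$T=10\Lambda$ and $\Gamma=\Lambda/\delta$. On $\R$ we have
\begin{equation}\label{eq:tilt}
P(L\in dx)=n^{-1/2}e^{x/2}\kappa(dx),\qquad
Q(L\in dx)=n^{-1/2}e^{-x/2}\kappa(dx).
\end{equation}
In particular $P(L\le-x)\le e^{-x}$ and $\bar Q(x)\le e^{-x}$. The \emph{cost} of
a set of edges is the sum of its true scores minus the sum of its false scores. By
\eqref{eq:tilt}, the scores of $\ell$ distinct edges have density
$n^{-\ell/2}e^{\mathrm{cost}/2}$ on $\R^\ell$ with respect to
$\kappa^{\otimes\ell}$.

A \emph{chain} is a sequence $\bu=(u_1,\dots,u_k)$ of distinct rows. Its $2k-1$
edges are, in order,
\[
(u_1,u_1),\ (u_2,u_1),\ (u_2,u_2),\ \dots,\ (u_k,u_{k-1}),\ (u_k,u_k).
\]
Appending $(u_1,u_k)$, when $k\ge2$, gives a \emph{cycle}. Prepending $(u_1,v)$
with $v>n$ gives a \emph{path}. Exchanging the true edges of a cycle or path for
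its false edges gives a matching whose log-likelihood is lower by the cost. The
rows misaligned by $\ML$ split into disjoint cycles and paths
\cite[Appendix E]{DCK23}. Each has cost at most $0$, since it can be undone
separately.

For $z\in\R^\ell$, the \emph{$\theta$-walk} from $t_0\ge0$ is defined by
$t_j=z_j-\theta-t_{j-1}$. It \emph{survives} if all $t_j\ge0$. Telescoping gives
\begin{equation}\label{eq:tele}
z_1-z_2+\dots\pm z_\ell=
\begin{cases}\theta+t_0+t_\ell,&\ell\text{ odd},\\ t_0-t_\ell,&\ell\text{ even}.
\end{cases}
\end{equation}
For Borel $g\ge0$, iterating the definition of $K_\theta$ gives the pointwise
identity
\begin{equation}\label{eq:power}
K_\theta^\ell g(t_0)=\int\one\{\text{the walk survives}\}\,g(t_\ell)\,
\kappa^{\otimes\ell}(dz).
\end{equation}
We will use the following \emph{shift property}. If $0\le y\le\eta$, then adding
$y$ at even times and $\eta-y$ at odd times turns a surviving $\theta$-walk into a
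surviving $(\theta-\eta)$-walk for the same $z$.

Finally, $\langle g,K_\theta f\rangle=\int(f*g)(x-\theta)\,\kappa(dx)$. Hence
$K_\theta$ is self-adjoint, and translating $f$ to the right shows that $r$ is
non-increasing. The test function $\one_{[0,2]}$, the Cauchy--Schwarz inequality
and \eqref{eq:tilt} give, respectively,
\begin{equation}\label{eq:rbounds}
\tfrac12\kappa[\theta+1,\theta+3]\le r(\theta)\le\kappa[\theta,\infty)
\le\sqrt n\min\{1,e^{-\theta/2}\}.
\end{equation}
In particular $m(\theta)\le n$.

\section{Achievability proof}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\cC=\cC(1-\delta)$. Let $\theta_c$ be the least element of
$-\log n+\{0,1,2,\dots\}$ with $r(\theta_c-3)<1-\delta$. Either
$\theta_c=-\log n$ or $r(\theta_c-4)\ge1-\delta$, so
\begin{equation}\label{eq:thetac}
\sqrt n\,e^{\theta_c/2}\le C(1+\cC).
\end{equation}
Let $\theta_s=\sup\{x\in\R:s\bar Q(x)\ge1\}$, with $\theta_s=-\infty$ if the set is
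empty. A finite supremum is attained, because $\bar Q$ is left-continuous. Put
$\theta=\max\{\theta_c,\theta_s\}$. Then $r(\theta-3)<1-\delta$. Also
$|\theta|\le T$, since $\theta_c\le\log n+6$ by \eqref{eq:rbounds} and
$\theta_s\le\Lambda$.

A \emph{permitted start} for a chain is $0$, or a positive number of the form
$L_{u_1,v}-\theta$ with $v>n$. Call a row $u$ \emph{bad} if either
\begin{itemize}
\item $L_{u,u}\le\theta_s$, or
\item $u$ is the last row of a chain whose $\theta$-walk from some permitted start
satisfies $t_0,\dots,t_{2k-2}\ge0$ and $t_{2k-1}\le0$.
\end{itemize}
This extends the bad true pairs of \cite{DCK23} from single edges to chains.

\step{Number of bad rows.}
The expected number of rows with $L_{u,u}\le\theta_s$ is at most $\cS$. For the
others, define
\[
g(t)=\int_{(\theta_s,\,\theta+t]}e^{(x-\theta-t)/2}\,\kappa(dx).
\]
There are at most $n^k$ chains with $k$ rows. By
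\eqref{eq:tilt}--\eqref{eq:power}, for a fixed start $t_0$ they contribute at most
$\sqrt n\,e^{(\theta+t_0)/2}K_\theta^{2k-2}g(t_0)$ in expectation. Summing over
permitted starts, the expected number of these bad rows is at most
\begin{equation}\label{eq:bad}
\sum_{k\ge1}\sqrt n\,e^{\theta/2}K_\theta^{2k-2}g(0)
+\sum_{k\ge1}s\int_{(\theta,\infty)}K_\theta^{2k-2}g(y-\theta)\,\kappa(dy).
\end{equation}
For a measure $\sigma$, write
$\cI(\sigma)=\iint e^{-|x-x'|/2}\sigma(dx)\sigma(dx')$. Let $\kappa_s$ be the
restriction of $\kappa$ to $(\theta_s,\infty)$. Expanding $g^2$ and integrating
over $t$ first, we get for $s\ge1$
\begin{equation}\label{eq:energy}
\|g\|_2^2\le\cI(\kappa_s)\le2n\int_{(\theta_s,\infty)}\bar Q(x)\,P(L\in dx)
\le2\cS/s.
\end{equation}
By Lemma \ref{lem:smooth}, the second sum in \eqref{eq:bad} is at most
$C\cS/\delta$, and the first is at most $C\delta^{-1}\sqrt n\,e^{\theta/2}\|g\|_2$.
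We bound the latter in two cases.

Suppose $\theta=\theta_s$. Under $Q$, write $L$ as a non-increasing function of a
uniform variable $y\in(0,1)$. Then $\bar Q(L)\ge y$, and $L\ge\theta_s$ whenever
$y<1/s$. Hence $\cS\ge ne^{\theta}\int_0^{1/s}sy\,dy=ne^\theta/(2s)$. With
\eqref{eq:energy}, this gives $\sqrt n\,e^{\theta/2}\|g\|_2\le2\cS$.

Suppose $\theta=\theta_c$. Minkowski's inequality gives
\[
\sqrt n\,e^{\theta/2}\|g\|_2\le\sqrt n\int e^{\min\{x,\theta\}/2}\,\kappa(dx).
\]
By \eqref{eq:rbounds}, an interval $[j,j+1]$ contributes at most
$C\sqrt n\,e^{\min\{j,\theta\}/2}r(j-1)$. This is at most $C\cC$ if
$r(j-1)\ge1-\delta$, and at most $C(1+\cC)$ otherwise, by \eqref{eq:thetac}. The
region $|x|>T$ contributes at most $1+\sqrt n\,e^{\theta/2}$. So in both cases
\begin{equation}\label{eq:badtotal}
\E[\#\text{bad rows}]\le C\Gamma(1+\cC+\cS).
\end{equation}

\step{Chains without bad rows.}
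Run the $\theta$-walk along such a chain from a permitted start, but replace $t_j$
by $\max\{t_j,0\}$ at every even time. Let $\Pi$ be the total amount added. All
values at odd times are positive. Otherwise, take the first odd time with
$t_j\le0$, and go back to the last even time with value $0$, or to time $0$ if
there is none. The part of the chain between these times exhibits a bad row.
Telescoping now gives
\begin{equation}\label{eq:cost}
\text{cost of the chain}=\theta+t_0+t_{2k-1}+\Pi>\theta+t_0+\Pi .
\end{equation}

Put $k_0=\lceil T/\delta\rceil$ and $g_0(t)=e^{-t/2}$. Let $\mathcal G$ be the
event that the following two statements hold.
\begin{itemize}
\item All true scores are at least $-T$ and all false scores are at most $T$.
\item For no chain with $k_0+1$ rows do the first $2k_0$ scores give a surviving
$(\theta-2)$-walk from an integer $a\in[0,2T+2]$.
\end{itemize}
For a given $a$, Lemma \ref{lem:smooth} bounds the expected number of such chains by
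\[
ne^{a/2}K_{\theta-2}^{2k_0}g_0(a)\le Cne^T(1-\delta)^{2k_0}\le Cne^{-T}.
\]
Hence $\Pr[\mathcal G^c]\le C/N$.

On $\mathcal G$, the modified walk lies in $[0,2T]$ at even times. Suppose that
less than $1$ is added during the $2k_0$ steps after an even time $j$. Start a
$(\theta-2)$-walk at that time from $\lfloor t_j\rfloor+2=t_j+y$, where
$1<y\le2$. Let $\Pi'<1$ be the amount added since time $j$. The new walk exceeds
the modified walk by $y-\Pi'$ at even times and by $2-y+\Pi'$ at odd times. It
therefore survives, which $\mathcal G$ excludes. So on $\mathcal G$, by
\eqref{eq:cost}, a chain of $k$ rows with no bad row has cost at least
$k/k_0-1-T$.

\step{Counting errors.}
On $\mathcal G$, consider a cycle or path of cost at most $0$ with $k$ rows, $b$
of them bad. Removing the bad rows splits its edges into at most $b+1$ chains,
$b$ true edges and at most $2b+1$ false edges. Thus
\[
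0\ge(k-b)/k_0-(b+1)(T+1)-(3b+1)T,\qquad\text{so}\qquad k\le C(b+1)k_0T.
\]
A path has $b\ge1$. Otherwise \eqref{eq:cost}, with
$t_0=\max\{L_{u_1,v}-\theta,0\}$, would make its cost positive.

It remains to count cycles with $b=0$. Their scores satisfy
$\sum_{j=1}^k(z_{2j}-z_{2j-1})\ge0$, so after a rotation all partial sums of this
sum are non-negative. These partial sums are the values at even times of the
$\theta$-walk from $0$. The values at odd times are positive because no row is
bad, so the walk survives. By Lemma \ref{lem:smooth}, the expected number of such
cycles is at most $\sum_kK_\theta^{2k}g_0(0)\le C/\delta$. Altogether,
\[
\E[\err(\ML)]\le Ck_0T\big(\E[\#\text{bad rows}]+1/\delta\big)+n\Pr[\mathcal G^c],
\]
and \eqref{eq:badtotal} completes the proof.
\end{proof}

\section{Converse proofs}\label{app:lower}

We use Suen's inequality in the form of \cite[Theorem 3]{Janson}. Let finitely
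many events $E_i$ be indexed by the vertices of a graph, so that any two disjoint
subfamilies with no edge between them are independent. Put $\chi=\sum_i\Pr[E_i]$,
$\Delta=\sum_{\{i,j\}:i\sim j}\Pr[E_i\cap E_j]$ and
$\Delta'=\max_i\sum_{j\sim i}\Pr[E_j]$. Then
\begin{equation}\label{eq:suen}
\Pr[\text{no }E_i\text{ occurs}]\le
\exp\Big(-\min\Big\{\frac{\chi^2}{8\Delta},\frac\chi{6\Delta'},\frac\chi2\Big\}\Big).
\end{equation}

\begin{lemma}[Disjoint cycles]\label{lem:cycles}
There is an absolute constant $c_0>0$ such that, for every integer
$1\le J\le c_0\Gamma^{-13}\cC(1+\delta)$, with probability at least $1-e^{-J}$
there are $J$ disjoint cycles of cost at most $1$.
\end{lemma}

\begin{proof}
Put $k=\lceil2\Gamma\rceil$ and $\eta=1/\lceil k\Lambda\rceil$. Choose $\theta_0$
with $r(\theta_0)\ge1+\delta$ and $m(\theta_0)\ge\cC(1+\delta)/2$. On the grid
$\theta_0,\theta_0-\eta,\dots,\theta_0-1$ we have $0\le\log r\le\Lambda/2$. So
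some grid point $\theta$ satisfies $r(\theta-\eta)\le e^{1/k}r(\theta)$. Write
$r=r(\theta)$ and $m=m(\theta)$. Then
\begin{equation}\label{eq:sizes}
r^{2k}\ge n\ge m\ge\cC(1+\delta)/4\ge\Gamma^{13}J/(4c_0).
\end{equation}
Since $m\ge1$ and $r\ge1$, \eqref{eq:rbounds} gives $|\theta|\le2\Lambda$.

\step{Two volume bounds.}
Let $\cA_\ell$ be the set of $z\in(-\infty,T]^\ell$ that have a surviving
$\theta$-walk from some start. Such a walk stays in $[0,2T-1]$, and all
$z_j\in[-T,T]$. By the shift property, each $z\in\cA_\ell$ has an interval of
starts of length $\eta$ whose $(\theta-\eta)$-walks stay in $[0,2T]$. So
\eqref{eq:power} gives
\begin{equation}\label{eq:volup}
\kappa^{\otimes\ell}(\cA_\ell)\le
\eta^{-1}\langle\one_{[0,2T]},K_{\theta-\eta}^\ell\one_{[0,2T]}\rangle
\le(2T/\eta)\,e^{\ell/k}r^\ell .
\end{equation}

Let $\cB=\{z\in\cA_{2k}:|z_1-z_2+\dots-z_{2k}|\le1\}$. Define $\tilde K$ like
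$K_\theta$, with $\kappa$ restricted to $(-\infty,T]$. Its norm $\tilde r$ is at
least $r-N^{-4}$ by \eqref{eq:rbounds}, so $\tilde r^{2k}\ge r^{2k}/2$. The
operator $\tilde K$ is self-adjoint, preserves positivity, and ignores values
outside $[0,2T-1]$. Split a non-negative near-maximizer of $\|\tilde K^kf\|_2$
into at most $2T$ pieces on unit intervals. One piece $f$ has $\|f\|_2\le1$ and
$\|\tilde K^kf\|_2\ge\tilde r^k/(4T)$. Expand
$\|\tilde K^kf\|_2^2=\langle f,\tilde K^{2k}f\rangle$ by \eqref{eq:power}. For
fixed $z$, the integral over $t_0$ is at most $1$ by Cauchy--Schwarz, and by
\eqref{eq:tele} it vanishes unless $z\in\cB$. Hence
\begin{equation}\label{eq:vollow}
\kappa^{\otimes2k}(\cB)\ge r^{2k}/(32T^2).
\end{equation}

\step{First moment.}
Fix a set $U_0$ of $kJ$ rows. For each chain $\bu$ of $k$ rows outside $U_0$, let
$E_\bu$ be the event that the $2k$ scores of its cycle lie in $\cB$. Join two
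chains if they share a row. For small $c_0$, \eqref{eq:sizes} gives
$kJ+k\le n/(2k)$, so there are at least $n^k/2$ chains. All the events have the
same probability, so \eqref{eq:tilt} and \eqref{eq:vollow} give
\[
\chi\ge c\,r^{2k}/T^2,\qquad\Delta'\le2k^2\chi/n .
\]

\step{Overlaps.}
Condition on the scores of the cycle of $\bu$, assumed to lie in $\cB$. At most
$k$ chains $\bu'\sim\bu$ are rotations of $\bu$. For any other $\bu'\sim\bu$, the
common edges of the two cycles form $p\ge1$ maximal segments. Each segment starts
and ends with a true edge. By \eqref{eq:tele} its cost is at least $\theta$, or at
least $\theta-1$ if it wraps around the end of the score sequence of $\bu$.

Let $\ell\le2k-p$ be the number of other edges in the cycle of $\bu'$. On
$E_{\bu'}$ their cost is at most $1+p(1-\theta)$. They occupy at most $p+1$ blocks
of consecutive positions, and each block must lie in the set $\cA_j$ of its
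length. By \eqref{eq:tilt} and \eqref{eq:volup}, the conditional probability of
$E_{\bu'}$ is at most
\[
n^{-\ell/2}\,e^{(1+p(1-\theta))/2}\,(2T/\eta)^{p+1}\,e^2r^{2k-p}.
\]
There are at most $k^{3p}$ choices for the lengths of the segments and their
positions in $\bu$ and $\bu'$. Each choice determines $\ell$ and leaves
$(\ell-p)/2$ rows of $\bu'$ to be chosen, in at most $n^{(\ell-p)/2}$ ways. Since
$n^{-1/2}e^{-\theta/2}r^{-1}=1/m$, we obtain
\[
\frac\Delta\chi\le k+\frac{CT}\eta\,r^{2k}\sum_{p\ge1}
\Big(\frac{Ck^3T}{\eta m}\Big)^p\le\frac{Ck^3T^2r^{2k}}{\eta^2m},
\]
where the last step uses \eqref{eq:sizes}. As $k,T\le C\Gamma$ and
$1/\eta\le C\Gamma^2$, \eqref{eq:suen} yields
\begin{equation}\label{eq:none}
\Pr[\text{no }E_\bu\text{ occurs}]\le\exp(-c\,m\Gamma^{-11}).
\end{equation}

Take a maximal disjoint family of cycles with $k$ rows and cost at most $1$. If it
has fewer than $J$ members, then for some $U_0$ no $E_\bu$ occurs. This has
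probability at most $N^{kJ}\exp(-cm\Gamma^{-11})$, which is at most $e^{-J}$ for
small $c_0$, by \eqref{eq:sizes}.
\end{proof}

\begin{lemma}[Disjoint paths]\label{lem:swaps}
For every integer $1\le J\le\min\{s,\cS\}/(32\Lambda)$, with probability at least
$1-e^{-J}$ there are $J$ disjoint paths of cost at most $0$.
\end{lemma}

\begin{proof}
Delete $J$ rows and $J$ unmatched columns. At least $n/2$ rows and $s/2$ unmatched
columns remain. Independently for each remaining row $u$, one of these columns has
$L_{u,v}\ge L_{u,u}$ with probability at least
$\E_P[1-e^{-s\bar Q(L)/2}]\ge\cS/(4n)$. So no such pair exists with probability at
most $e^{-\cS/8}$. Considering a maximal disjoint family of such pairs, the
conclusion fails with probability at most $N^{2J}e^{-\cS/8}\le e^{-J}$.
\end{proof}

\begin{lemma}\label{lem:compare}
$\cS\le C\Lambda^2(s+\cC(2))$.
\end{lemma}

\begin{proof}
We may assume $s\ge1$. Let $p_j,q_j,\kappa_j$ be the masses of $[j,j+1)$ under
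$P(L\in\cdot)$, $Q(L\in\cdot)$ and $\kappa$. Then
$\cS\le2+\sum np_j\min\{1,sq_{j'}\}$, where the sum is over integers $j\le j'$ in
$[-T-1,T+1]$. Fix a term, and let $i\in\{j,j'\}$ have the larger $\kappa_i$. If
$\kappa_i\le4$, the term is at most $se^{1/2}\kappa_j\kappa_{j'}\le Cs$ by
\eqref{eq:tilt}. Otherwise $r(i-1)\ge\kappa_i/2>2$ by \eqref{eq:rbounds}, and the
term is at most
$np_j\le\sqrt n\,e^{(i+1)/2}\kappa_i\le Cm(i-1)\le C\cC(2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:compare} gives
\[
\cC(1+\delta)+\cS\le C\Lambda^2\max\{\cC(1+\delta),\min\{s,\cS\}\}.
\]
So if the constant in the definition of $t$ is small, $J=\lceil16\Lambda t\rceil$
satisfies the hypothesis of Lemma \ref{lem:cycles} or of Lemma \ref{lem:swaps}.
With probability at least $1-e^{-J}$ there are then $J$ disjoint cycles or paths
of cost at most $1$. Any subset of them can be exchanged, so the true matching has
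posterior probability at most $(1+e^{-1})^{-J}\le e^{-J/4}$.

We finish by counting a Hamming ball, as in the converse of \cite{DCK23}. At most
$N^{2t}$ matchings lie within distance $t$ of $\hat M$. Those among them with
posterior probability at most $e^{-J/4}$ have total posterior mass at most
$N^{2t}e^{-J/4}$. Hence
$\Pr[\err(\hat M)\le t]\le e^{-J}+N^{2t}e^{-J/4}\le2N^{-2t}$.
\end{proof}

\section{Proofs for Gaussian weights and for the jump}\label{app:gauss}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Here $\kappa=e^{D/4}\mathcal N(0,\mu^2)$, so rescaling by $\mu$ gives
\begin{equation}\label{eq:rgauss}
\log r(\theta)=D/4-\psi(\theta/\mu).
\end{equation}
Let $h=\psi^{-1}(D/4)$ and $\theta^*=\mu h$. Then $r(\theta^*)=1$ and
$m(\theta^*)=F$. Put $H=2\log n/\mu$, which has order $\sqrt{\log n}$. By Lemma
\ref{lem:psi}, the slope of $\psi$ on $[-H,\infty)$ is at least
$(\psi(-H)-\psi(-2H))/H\ge cH^{-3}$. So for $\delta=c/\log^2n$ with a suitable $c$,
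\[
\log r(\theta)-\log r(\theta+1)\ge2\delta\qquad\text{for all }\theta\ge-\log n-1 .
\]

If $F\ge1$, then $\theta^*\ge-\log n$. Thus $r(\theta^*-1)\ge1+\delta$ and
$\cC(1+\delta)\ge F/2$.

In the other direction, $r(\theta)\ge1-\delta$ forces
$\theta\le\max\{\theta^*,-\log n\}+1$. If also $\theta\ge\theta^*$, then
$m(\theta)\le2\max\{F,1\}$. Now let $\theta\le\theta^*$. Lemma \ref{lem:psi} and
$D\le\zeta$ give $h\le\sqrt{D/2}\le\mu/2$, and $\mu y/2-y_+^2/2$ is increasing for
$y\le\mu/2$. Using Lemma \ref{lem:psi} again,
\[
m(\theta)\le\sqrt n\,\exp\big(\mu h/2-h_+^2/2+\psi(h)\big)\le C\mu F.
\]
So $\cC(1-\delta)\le C\mu(1+F)$. Theorems \ref{thm:upper} and \ref{thm:lower} now
give the two bounds; the lower bound is trivial when $t<1$. The table follows by
inverting the estimates of Lemma \ref{lem:psi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:profile}]
The last line of the table gives $F=n^{1/2-\pi\sqrt{2/\lambda}+o(1)}$. A Chernoff
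bound gives $\cS\le nse^{-\zeta/2}\le2s$ for large $n$. Also
$\cS\ge nP(L\le0)\min\{1,s\bar Q(0)\}\ge cs/\log n$, because $s\le\sqrt n$ and
$P(L\le0)=\bar Q(0)$ has order $(n\log n)^{-1/2}$. Apply Theorem \ref{thm:gauss}
and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jump}]
By \eqref{eq:tilt}, $R_n(-\infty,-x]$ and $R_n[x,\infty)$ are both at most
$e^{-x/2}/B_n$. Therefore
$-1-o(1)\le\theta_n(\varepsilon)/\log n\le1+2\varepsilon+o(1)$, and
$\tau\in[-1,1]$.

With $\lceil n^{1+\varepsilon}\rceil$ rows we have
$\kappa=n^{\varepsilon/2+o(1)}R_n$. By \eqref{eq:rbounds}, for large $n$,
$r(\theta)\ge1/2$ implies $\theta\le\theta_n(\varepsilon)$. So
$\cC(1/2)\le n^{1/2+\varepsilon+o(1)}e^{\theta_n(\varepsilon)/2}$.

Next, $\kappa[\theta_n(\varepsilon/4),\infty)\ge n^{\varepsilon/4+o(1)}$ and
$\kappa(T,\infty)\le1$. So some interval $[y,y+1]$ with
$y\ge\theta_n(\varepsilon/4)$ has mass at least $4$. Then $r(y-1)\ge2$, and
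$\cC(3/2)\ge\sqrt n\,e^{\theta_n(\varepsilon/4)/2}$. Apply Theorems
\ref{thm:upper} and \ref{thm:lower} with $\delta=1/2$, and let
$\varepsilon\downarrow0$.
\end{proof}

\section{Proofs for database alignment}\label{app:database}

Divide the $i$th feature of every row and column by $\sqrt{1-\rho_i^2}$, and call
the results $a_{u,i}$ and $b_{v,i}$. Put
$w_{u,v}=\mu^{-1}\sum_i\rho_ia_{u,i}b_{v,i}$, so that
$L_{u,v}=\mu w_{u,v}-\mu^2/2$. Under the \emph{reference law}, all $a_{u,i}$ and
$b_{v,i}$ are independent standard normals. The rescaled features of a true pair
$(u,u)$ have density $e^{\mu w_{u,u}-\zeta}$ with respect to this law.

\begin{lemma}[Comparison with planted matching]\label{lem:density}
Assume the hypotheses of Theorem \ref{thm:database}(a). Let $\mathcal F$ consist
of the true edges of some rows, and some false edges between these rows and their
columns. Suppose $\mathcal F$ has maximum degree at most $3$. On
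$[-T,T]^{\mathcal F}$, the joint density of the scores is within a factor
$e^{\pm\xi|\mathcal F|}$ of their density in Gaussian planted matching with the
same $\mu$. Here $\xi=o(1/\log n)$ does not depend on $\mathcal F$.
\end{lemma}

\begin{proof}
In planted matching, the weights $w_e$ are independent standard normals tilted by
$e^{\mu w_e-\mu^2/2}$ on each true edge. We have
$\zeta-\mu^2/2=O(\rho_{\max}^2\log n)=o(1/\log n)$. So it suffices to compare the
reference density of $(w_e)$ with $\prod_e\phi(w_e)$ when all
$|w_e|\le C\sqrt{\log n}$.

For a column $v$ of degree $q\le3$, let $w_v\in\R^q$ list its weights. Given the
row features, these vectors are independent centered Gaussians with covariances
$\Sigma_v=\sum_i(\rho_i^2/\mu^2)g_ig_i^\top$. Here $g_i\in\R^q$ lists the $i$th
features of the neighbors of $v$. The ratio of the two densities is
$\E\prod_vY_v$, where
\[
Y_v=(\det\Sigma_v)^{-1/2}\exp\big(\tfrac12w_v^\top(I-\Sigma_v^{-1})w_v\big).
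\]
Put $d=\lfloor\mu^2/\rho_{\max}^2\rfloor=\omega(\log^3n)$. The probability vector
$(\rho_i^2/\mu^2)_i$ has entries at most $1/d$, so it is a mixture of uniform
distributions on $d$ indices. Hence $\E\Phi(\Sigma_v)\le\E\Phi(W)$ for convex
$\Phi\ge0$, where $dW$ is a standard $q\times q$ Wishart matrix with $d$ degrees
of freedom.

For the lower bound, use $\E\log\det\Sigma_v\le0$ and
$\E W^{-1}=\frac d{d-q-1}I$. They give $\E\log Y_v\ge-C\log n/d$. By Jensen's
inequality, $\E\prod_vY_v\ge\exp(-C|\mathcal F|\log n/d)$.

For the upper bound, each row affects at most three factors. The generalized
H\"older inequality \cite{Finner} then gives
$\E\prod_vY_v\le\prod_v(\E Y_v^3)^{1/3}$. Since $I-\Sigma^{-1}\preceq\Sigma-I$,
$Y_v^3$ is at most the convex function
$(\det\Sigma_v)^{-3/2}\exp(\frac32w_v^\top(\Sigma_v-I)w_v)$. Weighting a Wishart
density by $\det^{-3/2}$ removes three degrees of freedom. Also
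$\E(\det W)^{-3/2}=1+O(1/d)$, since $\det(dW)$ is a product of independent
chi-squared variables with $d,\dots,d-q+1$ degrees of freedom. Therefore
\[
\E Y_v^3\le(1+O(1/d))\,e^{-3|w_v|^2/2}\big(1-3|w_v|^2/d\big)^{-(d-3)/2}
\le\exp(C\log^2n/d).
\]
Since $\log^2n/d=o(1/\log n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:database}(a)]
Define $\kappa$, $r$ and $\cC$ from planted matching with the same $\mu$. Fix
$0<\varepsilon<\lambda/4$ and take $\delta=\varepsilon/\log n$. By
\eqref{eq:rgauss} and Lemma \ref{lem:psi},
\[
\cC(1\pm\delta)=n^{1/2-\pi\sqrt{2/(\lambda\mp4\varepsilon)}+o(1)}.
\]
It suffices to prove the two general bounds for the databases up to factors
$n^{o(1)}$, and then let $\varepsilon\downarrow0$.

\step{Achievability.}
For independent standard normals, $\E e^{yab}=(1-y^2)^{-1/2}$. This gives
$\E e^{|L_{u,v}|}\le n^{4+o(1)}$ for true and false edges alike. So all scores lie
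in $[-T,T]$ except with probability $o(1/n)$, and we restrict to this event. Every
other probabilistic estimate in Appendix \ref{app:upper} is a sum over single
chains or cycles. By Lemma \ref{lem:density}, a term with $k$ rows grows by a
factor of at most $e^{2k\xi}$. Since $\xi=o(\delta)$, these estimates hold with
$1-\delta/2$ in place of $1-\delta$ and with $k_0$ doubled. Hence
$\E[\err(\ML)]\le n^{o(1)}(1+\cC(1-\delta))$.

\step{Converse.}
We may assume $\lambda-4\varepsilon>8\pi^2$. The graph in Lemma \ref{lem:cycles}
is still a dependency graph, because different true pairs have independent
features. Each $E_\bu$ confines its scores to $[-T,T]$, and a union of two cycles
has maximum degree at most $3$. Since $k=O(\log^2n)$, Lemma \ref{lem:density}
changes $\chi$ and $\Delta$ by factors of at most $e^{4k\xi}=n^{o(1)}$. The bound
on $\Delta'/\chi$ is unchanged. So \eqref{eq:none} holds with right side
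$\exp(-mn^{-o(1)})$, and we can take $J=mn^{-o(1)}$. The posterior argument in the
proof of Theorem \ref{thm:lower} applies without change.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:database}(b)]
We use the Chernoff bound for a cycle, computed as in \cite{DCK19,DCK23,KNW}, and
keep its second-order term. Let $\rho$ be the common correlation and $Z$ the
$k\times k$ cyclic shift. The eigenvalues of $(I+Z)^\top(I+Z)/4$ are
$\gamma_j=\cos^2(\pi j/k)$ for $0\le j<k$. Let $a,b$ be independent standard normal
vectors in $\R^k$. A cycle with $k$ rows has cost at most $0$ with probability at
most
\[
\E e^{-\mathrm{cost}/2}
=e^{-k\zeta}\big(\E e^{\rho a^\top(I+Z)b/2}\big)^d
=e^{-k\zeta}\prod_j(1-\rho^2\gamma_j)^{-d/2}.
\]
For $k=2$ this equals $e^{-\zeta}$. For $\gamma\in[0,1]$, comparing power series
gives
\[
-\log(1-\rho^2\gamma)\le-\gamma\log(1-\rho^2)-\gamma(1-\gamma)\rho^4/2 .
\]
For $k\ge3$ we have $\sum_j\gamma_j=k/2$ and $\sum_j\gamma_j(1-\gamma_j)=k/8$, so
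the probability is at most $\exp(-k\zeta/2-kd\rho^4/32)$. There are at most
$n^k/k$ cycles with $k$ rows, so
\[
\E[\err(\ML)]\le e^{\lambda/\log n}
+\sum_{k\ge3}\exp\Big(k\Big(\frac\lambda{2\log n}-\frac{d\rho^4}{32}\Big)\Big).
\]
Finally $\rho^2=1-e^{-2\zeta/d}$, so
$d\rho^4\ge c\min\{d,\log^2n/d\}=\omega(1/\log n)$. The sum is therefore
$o(\log n)$.
\end{proof}

\section{Other lemmas}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $g\in L^2[0,\infty)$ be non-negative, with $e^{t/2}g(t)$ non-decreasing. For
every finite measure $\sigma$ on $[0,\infty)$ and every $k\ge0$,
\[
\int K_\theta^{2k}g\,d\sigma\le e^{1/2}\,r(\theta-1)^{2k}\,\|g\|_2\,\cI(\sigma)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $y\in[0,1]$ we have $g(t)\le e^{1/2}g(t+y)$. So \eqref{eq:power} and the shift
property give
$K_\theta^{2k}g(t)\le e^{1/2}\int_0^1K_{\theta-1}^{2k}g(t+y)\,dy$. Integrate
against $\sigma$ and apply Cauchy--Schwarz, using
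\[
\|\sigma*\one_{[0,1]}\|_2^2=\iint(1-|t-t'|)_+\,\sigma(dt)\sigma(dt')\le\cI(\sigma).
\qedhere
\]
\end{proof}

\begin{lemma}[The Gaussian Hankel norm]\label{lem:psi}
The function $\psi$ is a convex increasing bijection from $\R$ to $(0,\infty)$.
With $h_+=\max\{h,0\}$, it satisfies
\[
\frac{h_+^2}2\le\psi(h)\le\frac{h_+^2}2+\log(1+h_+)+C,
\qquad
\psi(-H)=(1+o(1))\frac{\pi^2}{2H^2}\quad\text{as }H\to\infty .
\]
\end{lemma}

\begin{proof}
Let $G_h$ be the operator with kernel $\phi(a+b+h)$. It is self-adjoint and
Hilbert--Schmidt, so $\|G_h\|=\lim_k(\operatorname{tr}G_h^{2k})^{1/(2k)}$. With
cyclic indices, the trace is
$\int_{[0,\infty)^{2k}}\prod_j\phi(a_j+a_{j+1}+h)\,da$. Marginals of log-concave
functions are log-concave \cite{Prekopa}, so $\psi$ is convex.

As in Appendix \ref{app:setup}, $\|G_h\|$ is non-increasing in $h$ and is at most
$\int_h^\infty\phi\le e^{-h_+^2/2}$. In particular $\psi>0$. For $h\ge0$, the test
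function $\one_{[0,y]}$ with $y=1/(1+h)$ gives
$\|G_h\|\ge y\phi(h+2y)\ge cye^{-h^2/2}$. This proves the first estimate.

For the second, write $G_{-H}f(a)=\E f(H-a+Z)$ with $Z$ standard normal. The
function $f(a)=\sin(\pi a/H)\one_{[0,H]}(a)$ is symmetric about $H/2$. By
Plancherel's identity and $e^{-y^2/2}\ge1-y^2/2$,
\[
\langle f,G_{-H}f\rangle=\langle f,\phi*f\rangle\ge\|f\|_2^2-\tfrac12\|f'\|_2^2
=\Big(1-\frac{\pi^2}{2H^2}\Big)\|f\|_2^2 .
\]

For the reverse bound, put $R=\log H$, $\beta=\pi/(H+4R)$ and
$v(a)=\cos(\beta(a-H/2))$. Let $f(a)=v(\min\{a,H+R\})$ for $a\ge0$. For large $H$
we have $1\ge f\ge\sin(\beta R)\ge1/H$ on $[0,\infty)$. For every real $b$,
\[
f(b)\one\{b\ge0\}\le v(b)+2\cdot\one\{b\notin[-2R,H+R]\}.
\]
If $0\le a\le H+R$, then $H-a\in[-R,H]$, so
$G_{-H}f(a)\le e^{-\beta^2/2}f(a)+2\Pr[|Z|>R]$. If $a>H+R$, then
$G_{-H}f(a)\le\Pr[Z>R]$. Thus $G_{-H}f\le(e^{-\beta^2/2}+4He^{-R^2/2})f$ on
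$[0,\infty)$, and Schur's test gives $\|G_{-H}\|\le e^{-\beta^2/2}+o(H^{-2})$. This
proves the second estimate.

A positive convex function with limits $0$ at $-\infty$ and $\infty$ at $+\infty$
is an increasing bijection onto $(0,\infty)$.
\end{proof}

\end{document}
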